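# Entanglement of Purification of Erased Maximally Entangled States (Near-Optimality of the Chen–Winter Bound)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Winter bounded the regularized entanglement of purification from above using the Holevo information of an ensemble. We prove a converse for one family of states: a maximally entangled state of Schmidt rank $d$, one half of which is erased with probability $p$. For all $d\ge2$ and all $p$, their bound is within $2e^{-d/2}$ of the true value, although it can undercut the single-copy value by order $1/d$.

For the same family we compute the single-copy value exactly, and determine how many copies it takes for non-additivity to appear when $d$ is large. This gives a two-copy violation of additivity in dimension $3\times4$. It also gives, for every $n$, a state of large dimension that is additive on up to $n$ copies but not on $n+1$.

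## I. Introduction

Two separated parties who cannot communicate must pay for all the correlations of a state they prepare, classical or quantum, with something they already share. Terhal *et al.* [1] introduced the following quantity to measure this cost in units of entanglement. All spaces are finite dimensional, logarithms are natural, and $h$ is the binary entropy.

**Definition 1.** The *entanglement of purification* of $\rho^{AB}$ and its regularization are
$$E_P(\rho)=\min S(AL),\qquad E_P^\infty(\rho)=\lim_{n\to\infty}\tfrac1nE_P(\rho^{\otimes n}),$$
where the minimum is over all extensions $\sigma^{ABL}$ of $\rho^{AB}$.

Here $L$ is Alice's share of a purifying system, and Bob holds the rest. The quantity $E_P$ is subadditive, is at most $S(A)$, and does not increase under local operations. Its regularization is the entanglement cost of $\rho$ under a vanishing rate of communication [1].

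Chen and Winter [2] showed that $E_P^\infty-S$ is convex. That is, for $\rho=\sum_i\lambda_i\rho_i$,
$$E_P^\infty(\rho)\le\sum_i\lambda_iE_P^\infty(\rho_i)+\chi,\qquad \chi=S(\rho)-\sum_i\lambda_iS(\rho_i).\tag{1}$$
Numerically, $E_P$ of two-qubit Werner states has a plateau that ends in a concave kink. Since (1) forbids such a kink for $E_P^\infty$, this was strong evidence for non-additivity.

Krohn-Grimberghe [3] has since presented a computer-assisted proof for their example. Baghali Khanian and Negari [4], who dispute a lemma of [3], proved non-additivity analytically on a nearby interval of Werner states. Two-copy violations are known for Rényi orders below one [5].

The arguments of [2–4] all rest on (1), and they leave two questions open. How far is (1) from the true value of $E_P^\infty$? And how many copies are needed before additivity fails? We address both for the states
$$\rho_p=(1-p)\,\Phi^{AB}+p\,\pi^A\otimes|e\rangle\langle e|^B .$$
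Here $A=\mathbb C^d$ with $d\ge 2$, $B=\mathbb C^d\oplus\mathbb C|e\rangle$, $\Phi$ is maximally entangled, and $\pi=\mathbb 1/d$. We write $t=1-p$ throughout.

**Remark 2.** Consider an extension of $\rho_p^{\otimes n}$, and measure the set $F\subseteq\{1,\dots,n\}$ of erased positions. This does not change the state of $A^nL$. Given $F$, the other pairs are pure, hence uncorrelated with everything else. So the possible states of $A^nL$ are exactly
$$\alpha=\sum_Fp_F\,\alpha_F,\qquad p_F=p^{|F|}t^{n-|F|},\qquad \alpha_F=\pi^{\otimes F^c}\otimes\beta_F,\tag{2}$$
where $\beta_F$ is any state on $A_FL$ with $\operatorname{Tr}_L\beta_F=\pi^{\otimes F}$. By concavity, when minimizing $S(\alpha)$ we may take $\beta_\emptyset=|0\rangle\langle0|$. Also, $E_P(\rho_p^{\otimes n})$ is non-increasing in $p$, because Bob can erase further.

In Section II we prove a general single-letter lower bound on $E_P^\infty$. In Section III we apply it to $\rho_p$ and find that it meets (1) up to $2e^{-d/2}$. Section IV gives $E_P(\rho_p)$ exactly, with a plateau at $\ln d$ and a concave kink. In Section V we show that for fixed $n$ and $d\to\infty$ the plateau of $n$ copies ends at $p=(e^{1/n}+o(1))/d$. Section VI discusses consequences and what remains open.

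## II. A lower bound on regularized entanglement of purification

A converse to (1) must charge classical correlations in full, but charge quantum correlations only half of their mutual information. The following bound does both when the classical part concerns a label that Bob can read.

**Theorem 3.** *Let $\rho^{AB}$ be any state, and $Y$ the outcome of a projective measurement on $B$. Then*
$$E_P^\infty(\rho)\ge S(A)-\sup\Big[I(A:L)-I(Y:L)-\tfrac12I(AB:L|Y)\Big].$$
*The supremum is over all extensions $\sigma^{ABL}$ of $\rho$, with the terms evaluated after the measurement.*

For trivial $Y$ this is the quantity $E_R$ of Levin and Smith [6]. The proof uses the telescoping argument of Csiszár and Körner [7].

**Proof.** Define a channel $AB\to X\tilde X$ as follows. It measures $Y$ and gives a copy of the outcome to each of $X$ and $\tilde X$. It then hands $AB$ to one of them, chosen by a fair coin, and a blank symbol to the other. For every extension of $\rho$,
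$$I(X:L)=I(Y:L)+\tfrac12I(AB:L|Y).$$

Now take an extension of $\rho^{\otimes n}$ and apply the channel to every copy. Weak monotonicity gives $S(L|X^n)+S(L|\tilde X^n)\ge0$, and the two terms are equal. Hence $S(L)\ge I(X^n:L)$, and
$$S(A^nL)\ge nS(A)-\big[I(A^n:L)-I(X^n:L)\big].$$

Put $M_i=X_1\cdots X_{i-1}A_{i+1}\cdots A_n$, which is independent of $A_iB_i$. The bracket equals
$$\sum_i\big[I(A_iM_i:L)-I(X_iM_i:L)\big]=\sum_i\big[I(A_i:LM_i)-I(X_i:LM_i)\big].$$
The state of $A_iB_iLM_i$ is an extension of $\rho$, so each summand is at most the supremum. ∎

## III. Erased maximally entangled states

Let $D(p\|q)$ be the binary relative entropy. Put $D_+(p\|q)=D(p\|q)$ for $p\ge q$, and $D_+(p\|q)=0$ otherwise. Our main result is the following.

**Theorem 4.** *Let $d\ge2$ and $q_d=(1-e^{-d/2})/d$. For all $p\in[0,1]$,*
$$\ln d-D_+(p\|q_d)\ \le\ E_P^\infty(\rho_p)\ \le\ \ln d-D_+(p\|1/d).$$
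*The two sides differ by at most $2e^{-d/2}$. For $p\ge1/d$, the right side is obtained from (1) with the two states $\rho_{1/d}$ and $\rho_1$. For $p\le q_d$, we have $E_P(\rho_p^{\otimes n})=n\ln d$ for every $n$.*

The difficulty is that the supremum in Theorem 3 ranges over quantum systems $L$ of unbounded dimension. We reduce it to an inequality between numbers.

For positive semidefinite $a,b$, let $D(a\|b)=\operatorname{Tr}[a(\ln a-\ln b)-a+b]$. Frenkel's formula [8], in the form used in [9], states that
$$D(a\|b)=\int_1^\infty\operatorname{Tr}(a-\gamma b)_+\frac{d\gamma}{\gamma}+\int_1^\infty\operatorname{Tr}(b-\gamma a)_+\frac{d\gamma}{\gamma^2},\tag{3}$$
where $(\cdot)_+$ is the positive part. Let $T(a\|b)$ be the same expression with the first integral cut off at $\gamma=d^2$. It is finite, and convex in $b$.

**Lemma 5.** *Let $\omega^{AL}$ be a state with $\omega^A=\pi$, and let $a=p\,\omega$. For every $b=\pi\otimes\sigma$ with $\sigma\ge0$,*
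$$p\,I(A:L)_\omega\le T(a\|b).$$

**Proof.** Let $v=p\,\pi\otimes\omega^L$, so that $D(a\|v)=p\,I(A:L)_\omega$. For every $\sigma'\ge0$,
$$D(a\|\pi\otimes\sigma')=D(a\|v)+D(p\,\omega^L\|\sigma')\ge D(a\|v).\tag{4}$$
Averaging $a$ over the $d^2$ Weyl operators on $A$ gives $v$. Hence $a\le d^2v$, and so $T(a\|v)=D(a\|v)$.

Put $v_\epsilon=(1-\epsilon)v+\epsilon b$. Then
$$a-\gamma v_\epsilon\le\big(1-\gamma(1-\epsilon)/d^2\big)a.$$
So $\operatorname{Tr}(a-\gamma v_\epsilon)_+$ is at most $\epsilon$ for $\gamma\ge d^2$, and vanishes for $\gamma\ge d^2/(1-\epsilon)$. The cutoff therefore removes only $O(\epsilon^2)$ from $D(a\|v_\epsilon)$. By convexity and (4),
$$(1-\epsilon)D(a\|v)+\epsilon\,T(a\|b)\ge T(a\|v_\epsilon)\ge D(a\|v)-O(\epsilon^2).$$
Subtract $(1-\epsilon)D(a\|v)$, divide by $\epsilon$, and let $\epsilon\to0$. ∎

**Proof of Theorem 4.**

*Upper bound.* For $p\le1/d$ it is trivial. Otherwise write $\rho_p=\lambda\rho_{1/d}+(1-\lambda)\rho_1$ with $\lambda=t/(1-1/d)$. We have $E_P^\infty(\rho_{1/d})\le\ln d$, $E_P^\infty(\rho_1)=0$ and $\chi=h(p)-\lambda h(1/d)$. So (1) gives
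$$E_P^\infty(\rho_p)\le h(p)+t\ln(d-1)=\ln d-D(p\|1/d).$$

*Lower bound.* Write $q=q_d$ and $s=q/(1-q)<1$. We shall prove $E_P^\infty(\rho_p)\ge\ln d-D(p\|q)$ for all $p$. The case $p<q$ of the theorem then follows from the case $p=q$ by monotonicity.

Apply Theorem 3 with $Y$ the erasure flag. By Remark 2, the two unnormalized conditional states of $AL$ are
$$a=p\,\omega,\qquad u=t\,\pi\otimes\tau,$$
where $\omega^A=\pi$ and $\tau$ is a state on $L$. Moreover,
$$I(AB:L|Y)=I(A:L|Y)=p\,I(A:L)_\omega.$$
Since $A$ is independent of $Y$, we also have $I(A:L)-I(Y:L)=I(A:L|Y)-I(Y:AL)$. The bracket in Theorem 3 thus equals
$$\tfrac12\,p\,I(A:L)_\omega-I(Y:AL).$$

With $c=a+u$, expanding the logarithms gives
$$I(Y:AL)+D(p\|q)=D(a\|qc)+D\big(u\|(1-q)c\big).$$
By Lemma 5 it is therefore enough to show that
$$\tfrac12\,T(a\|su)\le D(a\|qc)+D\big(u\|(1-q)c\big).\tag{5}$$

*Reduction to numbers.* The function $\theta\mapsto\operatorname{Tr}(a-\theta c)_+$ is convex. It equals $p-\theta$ for $\theta\le0$ and vanishes for $\theta\ge1$. Its second derivative is therefore a probability measure $\mu$ on $[0,1]$, with mean $p$, and the function equals $\int(r-\theta)_+\,d\mu(r)$.

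By scaling and the identity $\operatorname{Tr}Z_+=\operatorname{Tr}Z+\operatorname{Tr}(-Z)_+$, it follows that for all real $x,y$,
$$\operatorname{Tr}(xa+yu)_+=\int\big(xr+y(1-r)\big)_+\,d\mu(r).$$
By (3), each term in (5) is an integral of such traces with non-negative weights. Each term is thus the $\mu$-average of its value at the numbers $a=r$, $u=1-r$. By homogeneity and continuity, it suffices to prove (5) for $u=1$ and $a=z>0$.

*The scalar inequality.* We must show that
$$k(z):=z\ln\frac zq-\ln(1-q)-(1+z)\ln(1+z)-\tfrac12T(z\|s)\ \ge\ 0.$$
With $z_0=sd^2$, evaluating the integrals gives
$$T(z\|s)=\begin{cases}z\ln(z/s)-z+s,&z\le z_0,\\[2pt] 2z\ln d-(d^2-1)s,&z\ge z_0.\end{cases}$$

First let $z\ge z_0$. The minimum over $z>0$ of $z\ln\frac{z}{qd}-(1+z)\ln(1+z)$ is $\ln(1-qd)=-d/2$. Hence
$$2k(z)\ge(d^2-1)s-2\ln(1-q)-d.$$
For $d=2$ and $d=3$ the right side exceeds $0.14$ and $0.39$, respectively. For $d\ge4$ we already have $(d^2-1)s\ge d$. Indeed, this is equivalent to $(d^2+d-1)e^{-d/2}\le d-1$, which holds at $d=4$ and whose left side decreases from there on.

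On $(0,z_0)$ we have
$$k(s)=k'(s)=0,\qquad k''(z)=\frac{1-z}{2z(1+z)}.$$
So $k$ is convex and non-negative on $(0,\min\{1,z_0\}]$. If $z_0>1$, then $k$ is concave on $[1,z_0]$ and non-negative at both endpoints. This proves (5).

*Distance between the bounds.* As a function of $q$, we have $-\partial_qD_+(p\|q)\le1/q$. So the bounds differ by at most $-\ln(1-e^{-d/2})\le2e^{-d/2}$.

The last claim follows from $nE_P^\infty(\rho_p)\le E_P(\rho_p^{\otimes n})\le n\ln d$. ∎

## IV. One copy

For one copy, Alice has two obvious strategies. She can keep nothing, at cost $\ln d$. Or she can keep the erased particle, at cost
$$H_d(p):=S(\alpha_\Phi),\qquad \alpha_\Phi=t\,\pi\otimes|0\rangle\langle0|+p\,\Phi^{AL},$$
where $L=\mathbb C^d$ and $|0\rangle$ is one of its basis vectors. The nonzero eigenvalues of $\alpha_\Phi$ are $t/d$, with multiplicity $d-1$, and the two roots of
$$\lambda^2-(p+t/d)\lambda+pt(d-1)/d^2.$$
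No other strategy does better.

**Theorem 6.** *For all $d\ge2$ and $p\in[0,1]$,*
$$E_P(\rho_p)=\min\{\ln d,\ H_d(p)\}.$$

**Proof.** Let $0<p<1$, the endpoints being trivial. By Remark 2, we minimize the entropy of $\alpha=t\,\pi\otimes|0\rangle\langle0|+p\,\omega$ subject to $\omega^A=\pi$.

Integrating eigenvalue by eigenvalue (cf. [10]) gives
$$S(\alpha)+1=\int_0^\infty\Big[\ln\det(1+\alpha/z)-\frac1{1+z}\Big]dz,\tag{6}$$
so it is enough to compare determinants. Decompose $L=\mathbb C|0\rangle\oplus L_1$ and write
$$\omega=\begin{pmatrix}w&\kappa\\ \kappa^\dagger&\omega_1\end{pmatrix},\qquad \kappa=w^{1/2}C\,\omega_1^{1/2},\qquad\|C\|\le1.$$
Here $w$ acts on $A$ and $0\le w\le\pi$. Put $v=\operatorname{Tr}w$ and $y=z+t/d$.

The Schur complement of the upper left block of $z+\alpha$ is $z+\Sigma$, where
$$\Sigma=p\,\omega_1-p^2\kappa^\dagger(y+pw)^{-1}\kappa\ \ge\ \frac{p\,y}{y+p\|w\|}\,\omega_1 .$$
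Since $\det(1+\Sigma/z)\ge1+\operatorname{Tr}\Sigma/z$, we obtain
$$\det(1+\alpha/z)\ge\frac{\det(y+pw)}{z^d}\left(1+\frac{p(1-v)\,y}{z\,(y+p\|w\|)}\right).\tag{7}$$

Suppose first that $v\le1/d$. Use $\|w\|\le v$ and $\det(y+pw)\ge y^{d-1}(y+pv)$. Then (7) is at least
$$y^{d-1}z^{-d-1}\big[zy+zp+p(1-v)t/d\big].$$
This decreases with $v$, and at $v=1/d$ it equals $\det(1+\alpha_\Phi/z)$. By (6), $S(\alpha)\ge H_d(p)$.

Suppose next that $v\ge1/d$. Use $\|w\|\le1/d$ and the concavity of $x\mapsto\ln(y+px)$ on $[0,1/d]$. Then the logarithm of (7) is at least
$$d\ln\frac yz+v\,d\ln\Big(1+\frac p{dy}\Big)+\ln\Big(1+\frac{p(1-v)\,y}{z\,(y+p/d)}\Big).$$
This is concave in $v$. At $v=1/d$ it equals $\ln\det(1+\alpha_\Phi/z)$, and at $v=1$ it equals $\ln\det(1+\pi/z)$. It is therefore at least a convex combination of these two values, with weights independent of $z$. By (6), $S(\alpha)$ is at least the same combination of $H_d(p)$ and $\ln d$. ∎

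**Corollary 7.** *For every $d\ge2$ there is a number $P_d$ with $2/(d+2)<P_d<e/d$ such that $E_P(\rho_p)=\ln d$ exactly when $p\le P_d$. At $P_d$, the function $E_P(\rho_p)$ has a concave kink. For $1/d<p\le P_d$, we have $E_P^\infty(\rho_p)<E_P(\rho_p)$.*

**Proof.** The function $H_d$ is concave, with $H_d(0)=\ln d$ and $H_d(1)=0$. At $p=2/(d+2)$ we have
$$\operatorname{Tr}\alpha_\Phi^2=p^2+t^2/d+2pt/d^2=1/d.$$
Since $\alpha_\Phi$ has rank $d+1$, its nonzero spectrum is not flat, and so $H_d(p)>\ln d$ there. Hence $H_d$ crosses $\ln d$ at a unique point $P_d>2/(d+2)$, with negative slope. For $p>0$,
$$H_d(p)\le h(p)+t\ln d<\ln d+p\ln\frac{e}{pd},\tag{8}$$
which gives $P_d<e/d$. The last claim follows from Theorem 4. ∎

Theorem 6 also shows that the closed-form upper bound of Theorem 4 is not exact. As $t\to0$,
$$H_d(p)=(1-d^{-2})\,t\ln(1/t)+O(t),$$
which is below $h(p)+t\ln(d-1)$. After subtracting $S(\rho_p)$, the upper bound is affine on $[1/d,1]$, while $E_P^\infty$ is convex. So the upper bound is strict for all $1/d<p<1$.

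## V. Finitely many copies

With $n$ copies, Alice can keep the erased particles only when all $n$ of them are erased. In (2) this means $\beta_{\{1,\dots,n\}}=\Phi^{\otimes n}$, and $\beta_F=\pi^{\otimes F}\otimes|0\rangle\langle0|$ for every other $F$. Hence
$$E_P(\rho_p^{\otimes n})\le H_{d^n}(p^n).\tag{9}$$

This already gives a small two-copy counterexample. Take $d=3$ and $p=1/2$. The spectrum defining $H_3(1/2)$ consists of $\frac16$ twice and $\frac13(1\pm1/\sqrt2)$. Thus $H_3(1/2)=1.145\ldots>\ln3$, and $E_P(\rho_{1/2})=\ln 3$ by Theorem 6. The spectrum defining $H_9(1/4)$ consists of $\frac1{12}$ eight times and $\frac16(1\pm1/\sqrt3)$. Therefore
$$E_P(\rho_{1/2}\otimes\rho_{1/2})\le2.1947\ldots<2.1972\ldots=2E_P(\rho_{1/2}).$$

For large $d$, the strategy behind (9) locates the end of the plateau to leading order.

**Theorem 8.** *Let $n\ge1$.*

*(a) If $\ln(pd)\ge1/n$, then $E_P(\rho_p^{\otimes n})<n\ln d$.*

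*(b) If $d\ge49n^2$ and $\ln(pd)\le1/n-7/\sqrt d$, then $E_P(\rho_p^{\otimes n})=n\ln d$.*

Part (a) follows from (9) and from (8) in dimension $d^n$. For (b) we need two lemmas. The first says that different erasure patterns cannot combine to produce a large eigenvalue.

**Lemma 9.** *The states in (2) satisfy $\|\alpha_F^{1/2}\alpha_G^{1/2}\|\le d^{|F\cap G|-n}$.*

**Proof.** Let $U=A_{F\setminus G}$, $V=A_{G\setminus F}$ and $K=A_{F\cap G}L$. The marginal of $\beta_F$ on $U$ is maximally mixed. So $\beta_F$ has a purification $|U|^{-1/2}\sum_i|i\rangle\otimes w_i$ with orthonormal vectors $w_i\in K\otimes R$. Read each $w_i$ as a matrix from $R$ to $K$, and put $W=\sum_i|i\rangle\otimes w_i$. Then
$$\alpha_F=d^{|F\cap G|-n}\,WW^\dagger\otimes\mathbb 1.$$
The same holds for $\alpha_G$, with $W'=\sum_j|j\rangle\otimes w'_j$ and orthonormal $w'_j\in K\otimes R'$.

It remains to show that $\|(W\otimes\mathbb 1_V)^\dagger(W'\otimes\mathbb 1_U)\|\le1$. Take unit vectors $\sum_j|j\rangle\otimes x_j\in V\otimes R$ and $\sum_i|i\rangle\otimes x'_i\in U\otimes R'$. The matrix element between them is
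$$\sum_{i,j}\langle w_ix_j,\,w'_jx'_i\rangle=\Big\langle\sum_iw_i\otimes\overline{x'_i},\ \sum_jw'_j\otimes\overline{x_j}\Big\rangle,$$
where the last inner product is taken in $K\otimes R\otimes R'$. By orthonormality, both of its arguments are unit vectors. ∎

The second lemma says that leaving the trivial purification does not pay unless the new eigenvalues are larger by a factor of about $e$.

**Lemma 10.** *Let $\pi_N$ be the maximally mixed state on $\mathbb C^N$, and let $0<\eta<1$. Suppose that*
$$\alpha=(1-\eta)\,\pi_N\otimes|0\rangle\langle0|+\alpha',\qquad \alpha'\ge0,\qquad \operatorname{Tr}_L\alpha'=\eta\,\pi_N,\qquad \|\alpha'\|\le\xi/N.$$
*If $\xi+\sqrt\eta\le e^{1-\eta-\sqrt\eta}$, then $S(\alpha)\ge\ln N$.*

**Proof.** With respect to $L=\mathbb C|0\rangle\oplus L_1$, let $\alpha$ have diagonal blocks $\alpha_0,\alpha_1$ and off-diagonal block $\kappa$. Put $m=\operatorname{Tr}\alpha_1$ and $\nu=\operatorname{Tr}_{L_1}\alpha_1$. Then
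$$(1-\eta)\pi_N\le\alpha_0=\pi_N-\nu\le\pi_N.$$
The blocks $\kappa$ and $\alpha_1$ are also blocks of $\alpha'$, whose upper left block is at most $\eta\pi_N$. Positivity of $\alpha'$ therefore gives $\operatorname{Tr}\kappa\kappa^\dagger\le\eta m/N$.

Let $\delta=\sqrt\eta$. Completing a square shows that
$$\alpha\le(\alpha_0+N\kappa\kappa^\dagger/\delta)\oplus(\alpha_1+\delta/N).$$
Now use operator monotonicity of the logarithm, and $\ln x\le x-1$ on the first block:
$$\begin{aligned}\ln N-S(\alpha)&\le\operatorname{Tr}\alpha_0\big(-N\nu+N^2\kappa\kappa^\dagger/\delta\big)+m\ln(\xi+\delta)\\&\le m\big[-(1-\eta)+\sqrt\eta+\ln(\xi+\sqrt\eta)\big]\le0.\qquad∎\end{aligned}$$

**Proof of Theorem 8(b).** By monotonicity we may assume $\ln(pd)=1/n-7/\sqrt d$. Then $x:=pd$ lies in $[1,e]$. Put $\theta=n\sqrt p$. Since $\theta\le7n/(4\sqrt d)$, we have
$$\theta\le\tfrac14,\qquad n\ln x+4\theta\le1.$$

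Apply Lemma 10 to (2), with $N=d^n$ and $\alpha'=\sum_{F\ne\emptyset}p_F\alpha_F$. Here $\eta=1-t^n\le np\le\theta^2$.

The norm of $\alpha'$ equals that of the block matrix with entries $\sqrt{p_Fp_G}\,\alpha_F^{1/2}\alpha_G^{1/2}$, for $F,G\neq\emptyset$. This is at most the norm of the scalar matrix formed by the norms of the blocks. By Lemma 9,
$$N\|\alpha'\|\le\left\|\begin{pmatrix}t&\sqrt{pt}\\ \sqrt{pt}&x\end{pmatrix}^{\otimes n}\right\|\le(x+\sqrt p)^n\le x^ne^{\theta}=:\xi.$$
Finally,
$$\xi+\sqrt\eta\le x^ne^{2\theta}\le e^{1-2\theta}\le e^{1-\eta-\sqrt\eta},$$
so the lemma applies. ∎

Combining the two parts of Theorem 8, we can prescribe the first number of copies at which additivity fails.

**Corollary 11.** *Let $n\ge1$, $d\ge49n^2(n+1)^2$ and $p=e^{1/(n+1)}/d$. Then $E_P(\rho_p^{\otimes k})=kE_P(\rho_p)$ for all $k\le n$, but*
$$E_P(\rho_p^{\otimes(n+1)})<(n+1)E_P(\rho_p).\qquad∎$$

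Even when two copies violate additivity, approaching the regularized value can take many more.

**Proposition 12.** *Let $d\ge100$ and $p=2/d$. Then $E_P(\rho_p)-E_P^\infty(\rho_p)\ge(2\ln2-1)/d$. If $\frac1nE_P(\rho_p^{\otimes n})$ realizes at least half of this gap, then $n\ge d/(22\ln d)$.*

**Proof.** Let $n\le d/100$, and normalize the part of (2) with $|F|\le1$. It has the form required in Lemma 10, with $\eta=np/(t+np)\le0.02$. By Lemma 9, its remainder $\alpha'=\frac\eta n\sum_i\alpha_{\{i\}}$ satisfies
$$N\|\alpha'\|\le\tfrac\eta n(d+n-1)\le2.02.$$
Since $2.02+\sqrt{0.02}<e^{0.98-\sqrt{0.02}}$, this part has entropy at least $n\ln d$.

Every other term satisfies $S(\alpha_F)\ge(n-|F|)\ln d$, and $\sum_{|F|\ge2}p_F|F|\le n(n-1)p^2$. By concavity,
$$\tfrac1nE_P(\rho_p^{\otimes n})\ge\ln d-4(n-1)\,d^{-2}\ln d.$$
In particular $E_P(\rho_p)=\ln d$. By Theorem 4, the gap is at least $D(2/d\,\|\,1/d)\ge(2\ln2-1)/d$.

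To realize half of it, we need either $n>d/100$ or $4n\ln d\ge(\ln2-\frac12)d$. Both imply $n\ge d/(22\ln d)$. ∎

## VI. Discussion and conclusions

For erased maximally entangled states, no protocol with vanishing communication improves on that of Chen and Winter by more than $2e^{-d/2}$ per copy. In large dimension, their bound therefore accounts for essentially all of the non-additivity, which is of order $1/d$ in this family.

The picture seen numerically for Werner states can be proved here. The single-copy value has a plateau and a concave kink. Regularization removes the kink but preserves the plateau up to $p=q_d$. For large $d$, the plateau of $n$ copies ends near $e^{1/n}/d$, which moves from $e/d$ towards $1/d$ as $n$ grows.

The ensemble in Theorem 4 has a classical ancestor. For $d=2$, the upper bound is Wyner's common information [11] of the binary erasure source. Cuff [12] evaluated this by splitting the erasure into two stages, as our ensemble does.

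There are two immediate applications. By the unassisted reverse Shannon theorem of Bennett *et al.* [13], $E_P^\infty(\rho_p)$ is the quantum communication needed to simulate the erasure channel on maximally mixed inputs without prior entanglement. Theorem 4 determines this rate to within $2e^{-d/2}$.

Next, the purifying system of $\rho_p$ forms the state $\rho_{1-p}$ with $A$. By the identity of Horodecki and Piani [14], its dense coding advantage, with $A$ as the receiver, is $\ln d-E_P(\rho_p)$. Corollary 11 thus gives states whose advantage is zero on $n$ copies and positive on $n+1$. This parallels the unbounded number of channel uses that may be needed to detect quantum capacity [15].

Our two bounds do not coincide, and we do not know whether (1), optimized over all ensembles, is exact for $\rho_p$. Our evaluation also relies on the erasure flag being classical and readable by Bob. Werner states have no such label, so it remains open how close (1) comes to their regularized value, and whether any part of their plateau survives regularization.
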